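\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bt}{\mathbf{t}}

\title[Approximate subgame perfection in stopping games]{Approximate subgame perfection in non-zero-sum stopping games: four players, conditionally atomless filtrations, or lower semicontinuous payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

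\begin{document}
\begin{abstract}
We study $N$-player non-zero-sum stopping games in discrete time with an infinite horizon. The payoffs depend on the stopping dates of all players and are dominated by an integrable random variable. Players move simultaneously and may react to earlier stops. We look for mixed strategies that, outside an event of probability at most $\eps$, form an $\eps$-equilibrium after every history. We prove that they exist for every $\eps>0$ in each of three cases: $N\le4$; the filtration is conditionally atomless; the payoffs are lower semicontinuous in the stopping dates. By an example of Cardozo, the bound $N\le 4$ is sharp.
\end{abstract}
\maketitle

\section{Introduction}
A Dynkin game ends as soon as one player stops. Zhou \cite{Zhou} studies stopping games that go on until all players have stopped, and in which a player can react to the stop of another. For two players who move simultaneously, a finite horizon and bounded payoffs, \cite[Theorem 2.5]{Zhou} gives a Nash equilibrium in mixed strategies. With an infinite horizon one can only expect $\eps$-equilibria. For Dynkin games these were obtained by Shmaya and Solan \cite{SS} for two players, and by Simon, Solan and Tomkowicz \cite{SST} for three players or a conditionally atomless filtration. Yin \cite{Yin} obtains them in multiplayer stochastic games with countably many states and bounded Borel payoffs.

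These infinite-horizon results control incentives only at the start of play, so they allow threats that nobody would carry out. Less is known about subgame perfection. Mashiah-Yaakovi \cite{MY} treats Dynkin games without simultaneous moves, and Heller \cite{Heller} uses a correlation device. Cardozo \cite{Cardozo} treats quitting games, that is, Dynkin games whose payoffs depend neither on time nor on chance. He proves existence for at most four players, and also when every player weakly prefers stopping alone to endless play. He gives a counterexample with five players.

In this paper we consider, on an arbitrary filtered probability space, the game with payoffs
$$\E\left[U^i(t_1,\dots,t_N)\right],\qquad i=1,\dots,N,$$
where $t_j\in\{0,1,\dots,\infty\}$ is the date at which player $j$ stops and $\E\sup|U|<\infty$. Theorem \ref{main} provides a strategy profile that, with probability at least $1-\eps$, is an $\eps$-equilibrium after all histories at once. It requires one of three conditions: $N\le4$, a conditionally atomless filtration, or lower semicontinuous payoffs. As in \cite{Zhou}, we first pass to a Dynkin game. We then split the probability space into two parts.

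On the first part, the future stays random enough to supply public lotteries. There we combine lotteries, backward induction and slow stopping by single players. This works for any number of players.

On the second part, the payoff process is asymptotically deterministic. There we use Ramsey's theorem and a fixed point index argument. Only this part needs the bound on $N$ or the semicontinuity.

Section 2 states the main theorem and reduces it to Dynkin games. Section 3 develops a way of pasting finite blocks of play. Sections 4 and 5 treat the two parts above, and Section 6 completes the proof. Section 7 compares the result and the method with earlier work.

\section{Stopping games with an infinite horizon}
This section introduces the game and states our main result, Theorem \ref{main}.

Let $\N=\{0,1,\dots\}$, and let $\overline\N=\N\cup\{\infty\}$ be its one-point compactification. Let $(\Omega,\cF,(\cF_t)_{t\in\N},\PP)$ be a filtered probability space with $\cF=\sigma(\bigcup_t\cF_t)$. We write $\E_t$ and $\PP_t$ for conditioning on $\cF_t$. Relations between random variables hold almost surely. On vectors, $|\cdot|$ is the maximum norm, inequalities are coordinatewise, and adding a scalar means adding it to every coordinate.

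The set of players is $I=\{1,\dots,N\}$. For $\bt\in\overline\N^N$ let $U(\bt)$ be an $\R^N$-valued random variable, and assume
\begin{equation}\label{int}
\E\sup_{\bt}|U(\bt)|<\infty.
\end{equation}
In \cite{Zhou}, $U(\bt)$ is $\cF_{\max\bt}$-measurable. We do not need this.

\begin{definition}
A history $h=(t,(t_j)_{j\in D})$ consists of a date $t$, a set $D\subseteq I$ of players who have stopped, and their stopping dates $t_j<t$. A (mixed) strategy $\sigma^i$ assigns to each history with $i\notin D$ an $\cF_t$-measurable probability of stopping at $t$.
\end{definition}

The players randomize independently. Thus a profile $\sigma$ and a history $h$ at date $t$ determine, for each $\omega$, a law $\pi_h^\sigma$ on $\overline\N^N$. The payoff and the \emph{regret} after $h$ are
$$u_h(\sigma):=\E_t\sum_{\bt}\pi^\sigma_h(\bt)U(\bt),\qquad
\Delta_h(\sigma):=\max_i\esssup_{\tilde\sigma^i}\left(u^i_h(\tilde\sigma^i,\sigma^{-i})-u^i_h(\sigma)\right).$$

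\begin{definition}
A profile $\sigma$ is an $\eps$-perfect equilibrium if $\PP(\sup_h\Delta_h(\sigma)>\eps)\le\eps$.
\end{definition}

This is approximate subgame perfection in the sense of \cite{MY}. The supremum includes the histories that $\sigma$ never reaches, and the exceptional event does not depend on what the players do. If $\Omega$ is a single point and $\eps<1$, it is the usual subgame-perfect $\eps$-equilibrium.

We call the filtration \emph{conditionally atomless} if for every $t$ there is an $\cF$-measurable random variable that is uniform on $[0,1]$ and independent of $\cF_t$. The filtrations given this name in \cite{SST} have this property \cite[Lemma 2.10]{SST}. An example is the filtration of a sequence of fair coin tosses.

\begin{theorem}\label{main}
Assume \eqref{int} and one of the following conditions:
\begin{itemize}
\item[(i)] $N\le4$;
\item[(ii)] the filtration is conditionally atomless;
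\item[(iii)] almost surely, each $U^i$ is lower semicontinuous on $\overline\N^N$.
\end{itemize}
Then there is an $\eps$-perfect equilibrium for every $\eps>0$.
\end{theorem}

\begin{remark}
For each $N\ge5$ there is a quitting game with no subgame-perfect $\eps$-equilibrium for small $\eps$ \cite[Theorem 2]{Cardozo}. Quitting games are special cases of our model. Hence all $N$-player games satisfying \eqref{int} have $\eps$-perfect equilibria for all $\eps>0$ if and only if $N\le4$. One cannot take $\eps=0$: consider $N=1$, $U(t)=-1/(t+1)$ and $U(\infty)=-1$.
\end{remark}

\begin{remark}
By \eqref{int}, the regrets at the initial history are dominated by one integrable random variable. So Theorem \ref{main} also gives $\eps$-Nash equilibria for every $\eps>0$. The game of \cite[Theorem 2.5]{Zhou} is the case where $N=2$ and $U$ depends only on $(t_1\wedge T,t_2\wedge T)$. With such a finite horizon, backward induction gives $\eps=0$.
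\end{remark}

A \emph{Dynkin game} $(R,\xi)$ is the special case where $U(\infty,\dots,\infty)=\xi$, and $U(\bt)=R_t(S)$ if $t=\min\bt<\infty$ and $S=\{j:t_j=t\}$. Here $R_t=(R_t(S))_{\emptyset\ne S\subseteq I}$ is $\cF_t$-measurable. Only histories without stops matter. A profile is therefore an adapted $[0,1]^N$-valued process $x$, and we write $\Delta_t(x)$ for its regret at date $t$. Sections 3--6 prove the following.

\begin{theorem}\label{dyn}
A bounded Dynkin game has an $\eps$-perfect equilibrium for every $\eps>0$ if it satisfies (i), (ii) or
\begin{itemize}
\item[(iii$'$)] $\limsup_tR^i_t(\{i\})\ge\xi^i$ for every $i$.
\end{itemize}
\end{theorem}

We use three standard facts throughout. If all payoffs still possible at date $t$ change by at most $\zeta$, regrets at that date change by at most $2\E_t\zeta$. For $\zeta\ge0$, Doob's inequality gives $\PP(\sup_t\E_t\zeta>a)\le\E\zeta/a$. If $\zeta_t\to\zeta$ boundedly, then $\E_t\zeta_t\to\zeta$ by the L\'evy--Hunt theorem.

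\begin{proof}[Proof of Theorem \ref{main}]
Truncating $U$ preserves (i)--(iii). By \eqref{int} and Doob's inequality, we may thus assume $|U|\le K$ for a constant $K$. We use induction on $N$.

Fix $\delta>0$. If the first stop is made at date $t$ by a set $S\ne I$, the players in $I\setminus S$ face a game of the same kind from date $t+1$. It inherits whichever of (i)--(iii) holds. Choose in it a $\delta_{t,S}$-perfect equilibrium, where $\sum_{t,S}\delta_{t,S}\le\delta$. Let $\zeta$ be the supremum of the regrets over all histories that contain a stop. Then $\E\zeta\le(1+2K)\delta$.

For $\emptyset\ne S\subseteq I$, let $R_t(S)\in\R^N$ be the $\cF_t$-conditional payoff when $S$ stops first at $t$ and the remaining players, if any, use the chosen equilibrium. Let $\xi=U(\infty,\dots,\infty)$. Under (iii),
$$R^i_t(\{i\})\ge\E_t\Big[\inf_{\min\bt\ge t}U^i(\bt)\Big]\longrightarrow\xi^i,$$
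so (iii$'$) holds. In all cases Theorem \ref{dyn} gives a $\delta$-perfect equilibrium $x$ of $(R,\xi)$.

Use $x$ until the first stop and the chosen equilibria afterwards. At a history without stops at date $t$, the regret is at most $\Delta_t(x)+\E_t\zeta$. At every other history it is at most $\zeta$. By Doob's inequality, the profile is $\eps$-perfect for small $\delta$.
\end{proof}

\section{Dynkin games played in blocks}
In this section and the next two, $\xi=0$ and $R$ takes its values in a fixed finite set. We call these values \emph{tables}. The main tool developed here is Lemma \ref{paste}.

\subsection{Solvable events}
Let $\tau$ be a bounded stopping time and $v$ a bounded $\cF_\tau$-measurable vector. Consider the game that ends with payoff $v$ if nobody stops before $\tau$. On $\{t<\tau\}$, let $u_t(x,v)$ be the conditional payoff of a profile $x$ from date $t$. Let $b_t(x,v)$ be the vector of the players' best-reply values against $x$.

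We call $x$ \emph{exact for $v$} if $b_t=u_t$ at all dates considered. Fix a Borel selection of Nash equilibria of one-stage games. Backward induction with this selection gives an exact profile, which we call \emph{canonical}.

An event $A$ is \emph{$\eps$-solvable} if some profile $x$ satisfies $\limsup_t\Delta_t(x)\le\eps$ on $A$. By the L\'evy--Hunt theorem, this property is unaffected if $R$ is replaced by a process that, on $A$, agrees with $R$ at all large dates.

\begin{lemma}\label{glue}
If every event of positive probability contains an $\eps$-solvable event of positive probability, then there is a $2\eps$-perfect equilibrium.
\end{lemma}
\begin{proof}
By exhaustion, $\Omega$ is almost surely a countable disjoint union of $\eps$-solvable events $A_k$, with profiles $x_k$. For $T\in\N$ let $k_T$ be the least $k$ that maximizes $\PP_T(A_k)$. Let $x^T$ follow $x_{k_T}$ from date $T$ on. Before $T$, let it be exact for the resulting payoff at $T$.

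On $A_k$ we have $k_T=k$ for large $T$. Hence $\zeta_T:=(\sup_{t\ge T}\Delta_t(x^T)-\eps)^+$ tends to $0$ boundedly. For $t<T$ we have $\Delta_t(x^T)\le\E_t\Delta_T(x^T)\le\eps+\E_t\zeta_T$. By Doob's inequality, $x^T$ is $2\eps$-perfect for large $T$.
\end{proof}

\subsection{Regular games}
Let $\cG$ be a finite set of tables. The game is \emph{regular} if $R$ takes values in $\cG$ and there are deterministic dates $t_0<t_1<\cdots$ such that, for every $\omega$, each $g\in\cG$ occurs in each interval $[t_n,t_{n+1})$. We may always pass to a subsequence of these dates.

\begin{lemma}\label{reg}
Suppose that on an event $A$ the set of tables that occur infinitely often is $\cG$. Then there is a regular game with tables $\cG$ that, on $A$, agrees with $R$ at all large dates.
\end{lemma}
\begin{proof}
Choose the dates successively so that, on $A$ and outside an event of probability $2^{-n}$, every $g\in\cG$ occurs in $[t_n,t_{n+1}-|\cG|)$. Replace the tables outside $\cG$ by a fixed member of $\cG$. Whenever some $g$ is missing from $[t_n,t_{n+1}-|\cG|)$, overwrite the next $|\cG|$ tables by a list of $\cG$. The new process is adapted, and the Borel--Cantelli lemma applies.
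\end{proof}

Until Section 6 the game is regular. Put
$$s^i:=\max_{g\in\cG}g^i(\{i\}),\qquad W:=\{v\in\R^N:v\ge s\},$$
$$B_j:=\conv\{g(\{j\}):g\in\cG,\ g^j(\{j\})=s^j\}.$$
Let $J$ be the set of players $j$ such that $s^j\ge0$, or $g^j(\{\ell\})\le s^j$ for some $g\in\cG$ and $\ell\ne j$. This is a variant of the set of normal players in \cite{SoSo}. By definition,
\begin{equation}\label{out}
s^k<0\quad\text{and}\quad g^k(\{j\})>s^k\qquad\text{for }k\notin J,\ j\ne k,\ g\in\cG.
\end{equation}

A \emph{block} is an interval $[\rho,\tau)$, where $\rho<\tau$ are bounded stopping times with values in $\{t_0,t_1,\dots\}$. Every table occurs in every block.

Let $\theta\in(0,1)$, and let $r=\sum_ga_g\,g(\{j\})$ be a convex combination as in the definition of $B_j$. In the \emph{solo profile} $(j,r,\theta)$ on a block, player $j$ stops at the first occurrence of $g$ with total probability $\theta a_g$, and the others wait. Thus $j$'s conditional stopping probability at that date is $\theta a_g/(1-\theta\sum a_{g'})$, where the sum is over the tables seen earlier in the block. This is adapted. From any date of the block, $j$ stops in the rest of the block with probability at most $\theta$.

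The next lemma uses the two-rate construction of \cite{SoSo}.

\begin{lemma}\label{easy}
If $J=\emptyset$, or $B_j\cap W\neq\emptyset$ for some $j\in J$, then $\Omega$ is $\eps$-solvable for every $\eps>0$.
\end{lemma}
\begin{proof}
If $J=\emptyset$, then $s<0$ and nobody needs to stop.

Otherwise take $r\in B_j\cap W$ and play $(j,r,\theta)$ in every interval $[t_n,t_{n+1})$. From any date the payoff is $r+O(\theta)$. A player $i\ne j$ is told to wait, and stopping at any date pays her at most $s^i+O(\theta)\le r^i+O(\theta)$. She can stop only once, so her regret is $O(\theta)$. If $s^j\ge0$, then $j$ cannot get more than $s^j=r^j$, and we are done.

If $s^j<0$, choose $\ell\ne j$ and $g$ with $g^j(\{\ell\})\le s^j$. Let $\ell$ stop with probability $\theta^2$ at the first occurrence of $g$ in each interval. As long as $j$ complies, this changes all payoffs by $O(\theta)$. If $j$ deviates, the game still ends almost surely, and she gets at most $s^j$ unless she stops together with $\ell$. That has probability at most $\theta^2$. So all regrets are $O(\theta)$.
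\end{proof}

We may therefore assume, until Section 6, that
\begin{equation}\label{H}
J\ne\emptyset\quad\text{and}\quad B_j\cap W=\emptyset\text{ for all }j\in J.
\end{equation}
Let $B:=\conv\bigcup_{j\in J}B_j$. By compactness, every sufficiently small $\eta\in(0,1/5]$ satisfies
\begin{gather}
\min_i(r^i-s^i)\le-7\eta\quad\text{for all }j\in J,\ r\in B_j,\label{eta1}\\
B\cap W\ne\emptyset\quad\text{or}\quad\dist(B,W)>5\eta.\label{eta2}
\end{gather}
Fix such an $\eta$ and set
\begin{gather*}
\eps:=10\eta,\qquad L:=1+\max_{g,S}|g(S)|,\qquad\theta_0:=\frac{\eta}{8L},\\
Q:=[-L,L]^N,\qquad H:=[\eta,2\eta]^N.
\end{gather*}
For $r\in B_j$ write $\hat r:=r+5\eta\in Q$.

\subsection{Links}
For a profile $x$ on a block $[\rho,\tau)$, write $u=u_\rho$ and $b=b_\rho$. Let $q=q(x)$ be the $\cF_\rho$-conditional probability that somebody stops in the block, given that play reaches $\rho$.

\begin{definition}
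Let $\lambda>0$ and $E\in\cF_\rho$, and let $w$ be an $\cF_\rho$-measurable vector. The profile $x$ is a $\lambda$-link from $v$ to $w$ on $E$ if, on $E$,
\begin{gather}
b_t(x,v)-u_t(x,v)\le\eps-\lambda\qquad\text{for }\rho\le t<\tau,\label{l1}\\
b(x,v)+\lambda\le w\le u(x,v)+\eps q(x)-\lambda.\label{l2}
\end{gather}
\end{definition}

Links point backward in time: $v$ sits at the end of the block and $w$ at its start. Both $u_t$ and $b_t$ are $1$-Lipschitz in $v$. Hence links are \emph{robust}: a $\lambda$-link remains a $\lambda/2$-link if $v$ and $w$ are each moved by at most $\lambda/4$.

\begin{lemma}\label{paste}
Let $[\tau_n,\tau_{n+1})$, $n\in\N$, be blocks. Let $v_n$ be uniformly bounded $\cF_{\tau_n}$-measurable vectors, and let $E_n\in\cF_{\tau_n}$. Suppose that for some $\lambda>0$ and every $n$, the profile $x$ is a $\lambda$-link from $v_{n+1}$ to $v_n$ on $E_n$ in the $n$th block. Then $\liminf_nE_n$ is $2\eps$-solvable.
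\end{lemma}
\begin{proof}
Let $K$ bound the payoffs and the $v_n$. Put $G_m:=\bigcap_{n\ge m}E_n$ and $\zeta_m:=2K\PP_{\tau_m}(G_m^c)$. Fix $m$, and let $\nu$ be the first $n\ge m$ for which $E_n$ fails.

Start play at $\tau_m$, and let player $i$ use any strategy against $x^{-i}$. For given $\omega$, let $\pi_n$ be the probability that nobody stops in $[\tau_m,\tau_n)$. Let $c_n$ be $i$'s expected payoff from stops in that interval. Both are $\cF_{\tau_n}$-measurable. By the left inequality in \eqref{l2},
$$c_n+\pi_nv_n^i+\lambda\sum_{k=m}^{n-1}\pi_k,\qquad n\ge m,$$
stopped at $\nu$, is a supermartingale. So $\sum_{m\le k<\nu}\pi_k$ is integrable, and $\pi_n\to0$ on $G_m=\{\nu=\infty\}$. Letting $n\to\infty$, we find that $i$'s payoff from $\tau_m$ is at most $v^i_m+\zeta_m$.

Now let $i$ use $x^i$. By the right inequality in \eqref{l2}, $c_n+\pi_n(v^i_n-\eps)$, stopped at $\nu$, is a submartingale. Again $\pi_n\to0$ on $G_m$. So her payoff from $\tau_m$ is at least $v^i_m-\eps-\zeta_m$.

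Together with \eqref{l1}, these two bounds give
$$\Delta_t(x)\le2\eps+4K\PP_t(G_m^c)\qquad\text{on }E_{m-1}\cap\{\tau_{m-1}\le t<\tau_m\}.$$
For $m>k$ we have $\PP_t(G_m^c)\le\PP_t(G_k^c)$, which tends to $0$ on $G_k$. Hence $\limsup_t\Delta_t(x)\le2\eps$ on every $G_k$.
\end{proof}

We need two kinds of links. For a constant $v\in Q$, put
$$\hat u(x,v):=u(x,v)+5\eta\,q(x).$$
This is a convex combination of $v$ and the vectors $g(S)+5\eta$, so it lies in $Q$.

\begin{lemma}\label{exact}
Let $x$ be exact for a constant $v\in Q$ on a block.
\begin{itemize}
\item[(a)] For $e\in H$ and $q_*\in(0,1]$, $x$ is a $3\eta q_*$-link from $v+e$ to $\hat u+e$ on $\{q\ge q_*\}$.
\item[(b)] $v\ge s-4Lq$.
\item[(c)] If $\Omega$ is a single point and $x^i_t>0$, then $v^i\le R^i_t(\{i\})+4Lq$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $b_t(x,v+e)\le u_t(x,v)+e$ and $u_t(x,v+e)\ge u_t(x,v)$. This gives \eqref{l1} and the left inequality in \eqref{l2}. The right one follows from $u(x,v+e)\ge u(x,v)+e-2\eta q$.

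(b) Let $i$ follow $x^i$ until the first date with $R^i_t(\{i\})=s^i$, and stop then. She gets at least $s^i-2Lq$. On the other hand, $b^i=u^i\le v^i+2Lq$.

(c) Here $q=1-\prod_{t,i}(1-x^i_t)$. So the probability of a stop in the block, starting from $t$, is at most $q$. Stopping at $t$ is optimal for $i$. Hence $v^i-2Lq\le u^i_t\le R^i_t(\{i\})+2Lq$.
\end{proof}

\begin{lemma}\label{solo}
Let $v$ be $\cF_\tau$-measurable with values in $Q$ and $v\ge s-\eta/2$. Put $y:=\E_\rho v$. Let $r\in B_j$, $0<\theta\le\theta_0$, $0<\beta\le\eta$ and $e\in H$. On $\{y^j\le s^j+5\eta-\beta\}$, the solo profile $(j,r,\theta)$ is a $\theta\beta$-link from $v+e$ to $y+\theta(\hat r-y)+e$.
\end{lemma}
\begin{proof}
The terminal payoff $v+e$ is at least $s+\eta/2$. At any date, a player $i\ne j$ gets at least $s^i+\eta/2-2L\theta$ by waiting until the end. She gets at most $s^i+2L\theta$ by stopping. So $b^i_t=u^i_t$. For $j$ it is optimal never to stop. So $b^j=y^j+e^j$ and $b^j_t-u^j_t\le2L\theta\le\eta$. This proves \eqref{l1}.

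Let $w:=y+\theta(\hat r-y)+e$. We have $q=\theta$ and $u=\theta r+(1-\theta)(y+e)$. Thus every coordinate of $w-u=\theta(5\eta+e)$ lies in $[6\eta\theta,7\eta\theta]$. Also $w^j-b^j=\theta(s^j+5\eta-y^j)\ge\theta\beta$. This proves \eqref{l2}.
\end{proof}

\section{Dynkin games where the filtration provides lotteries}
We say that an event $A$ \emph{admits lotteries} if for all $t\in\N$ and $\alpha\in[0,1]$ there is $E\in\cF$ with
$$|\PP_t(E)-\alpha|\le\PP_t(A^c).$$
This property passes to subsets of $A$. The result of this section holds for any number of players.

\begin{proposition}\label{lot}
Consider a regular game satisfying \eqref{H}. If $A$ admits lotteries and $\PP(A)>0$, then $A$ contains a $2\eps$-solvable event of positive probability.
\end{proposition}

We use the stochastic Ramsey theorem of Shmaya and Solan \cite[Theorem 4.3]{SS}, which reads as follows. For each $n\in\N$ and each bounded stopping time $\tau$, let $c_{n,\tau}$ be an $\cF_n$-measurable random variable on $\{\tau>n\}$ with values in a fixed finite set. Assume that $c_{n,\tau}=c_{n,\tau'}$ on $F\in\cF_n$ whenever $\tau=\tau'>n$ on $F$. Then for every $\delta>0$ there are bounded stopping times $\tau_0<\tau_1<\cdots$ with
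$$\PP(c_{\tau_0,\tau_1}=c_{\tau_1,\tau_2}=\cdots)>1-\delta.$$

\begin{proof}[Proof of Proposition \ref{lot}]
We construct a finite set of vectors, each of which is the end of a link from a vector in the set or from a lottery over the set. Fix $r_j\in B_j$ for $j\in J$. Put $\beta:=\eta^2/L$, $\lambda:=\theta_0\beta$, and
\begin{align*}
V_1&:=\{v\in Q:\ v\ge s-\eta/4\},\\
V_0&:=\{v\in Q\setminus V_1:\ v\ge s-\eta/2,\ v^k\ge s^k-\eta/4\text{ for all }k\notin J\}.
\end{align*}
Since $J\ne\emptyset$, the set $V_0$ is nonempty. Choose a finite set $\Lambda\subset Q$ and a Borel map $v\mapsto[v]$ from $Q$ to $\Lambda$ with $|[v]-v|\le\lambda/8$ and $[V_0]\subseteq V_0$.

\textbf{Step 1}: Solo runs. Let $v\in\Lambda\cap V_0$ and $v'\in\Lambda\cap V_1$. Let
$$y_0=\alpha v+(1-\alpha)v',\qquad\alpha=\alpha(v,v'),$$
be the first point of $V_1$ on the segment from $v$ to $v'$. The constraints of $V_1$ with index $k\notin J$ hold on the whole segment. So $y_0^j=s^j-\eta/4$ for some $j\in J$. Define
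$$y_{l+1}:=y_l+\theta_0(\hat r_j-y_l),$$
and let $m\ge1$ be the first index with $y_m\notin V_1$.

For $l<m$, \eqref{eta1} gives $\eta\le|\hat r_j-y_l|\le2L(1-\theta_0)^l$. Hence $m$ is finite, and
\begin{equation}\label{run}
s^j+5\eta-y_l^j\ge5\eta(1-\theta_0)^l\ge2\beta\qquad(l<m).
\end{equation}
Each step has length at most $\eta/4$. Together with \eqref{out}, this shows that $y_m\in V_0$. We call $y_1,\dots,y_{m-1},[y_m]$ the \emph{run} of $(v,v')$.

\textbf{Step 2}: Choice of the blocks. There are finitely many numbers $\alpha(v,v')$. Every event in $\cF$ can be approximated in probability by events in $\bigcup_t\cF_t$. So we can pass to a subsequence of the dates and choose, for each of these $\alpha$, events $E_{k,\alpha}\in\cF_{t_{k+1}}$ with
$$\E\big(|\PP_{t_k}(E_{k,\alpha})-\alpha|-\PP_{t_k}(A^c)\big)^+\le2^{-k}.$$
Then $\PP_{t_k}(E_{k,\alpha})\to\alpha$ on $A$.

Color a block by the map
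$$\Lambda\setminus V_1\to\Lambda,\qquad v\mapsto[\hat u(x_v,v)],$$
where $x_v$ is the canonical exact profile for $v$ on the block. The color is known at the start of the block. If the ends of two blocks agree on an event known at their common start, backward induction gives the same color on that event. We can thus apply the stochastic Ramsey theorem to the filtration $(\cF_{t_k})_k$, with $\delta<\PP(A)$. We obtain blocks $[\tau_n,\tau_{n+1})$ and a deterministic map $f$ such that
$$A':=A\cap\{\text{every block has color }f\}$$
has positive probability.

\textbf{Step 3}: A finite set. We claim that there is a finite nonempty $V\subset Q$ in which each $w$ has one of the following forms.
\begin{itemize}
\item[(a)] $w=f(v)$ with $v\in V\cap(\Lambda\setminus V_1)$.
\item[(b)] $w$ follows a point $v\in V$ in a run.
\item[(c)] $w$ is the first point of the run of a pair $(v,v')\in V^2$.
\end{itemize}
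If $f$ has a cycle in $\Lambda\setminus V_1$, let $V$ be that cycle.

Otherwise the $f$-orbit of each $v\in\Lambda\cap V_0$ reaches a first point $v^*\in V_1$. Send $v$ to the last point of the run of $(v,v^*)$. This maps the finite nonempty set $\Lambda\cap V_0$ into itself, so it has a cycle. For each $v$ on that cycle, put into $V$ the points $v,f(v),\dots,v^*$ and the run of $(v,v^*)$. This proves the claim. Fix one representation for each $w\in V$.

\textbf{Step 4}: The profile. Choose $v_0\in V$. Given the $\cF_{\tau_n}$-measurable vector $v_n\in V$, define $x$ on the $n$th block and $v_{n+1}$ according to the representation of $v_n$.
\begin{itemize}
\item In case (a), play $x_v$ and put $v_{n+1}=v$.
\item In case (b), play the solo profile $(j,r_j,\theta_0)$ of the run and put $v_{n+1}=v$.
\item In case (c), also play the solo profile of the run. On $\{\tau_n=t_k\}$, put $v_{n+1}=v$ on $E_{k,\alpha(v,v')}$ and $v_{n+1}=v'$ otherwise.
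\end{itemize}

Let $E_n\in\cF_{\tau_n}$ be the event that the $n$th block has color $f$ and that, for the $k$ with $\tau_n=t_k$, all the errors $|\PP_{t_k}(E_{k,\alpha})-\alpha|$ are at most $\lambda/(16L)$. Then $A'\subseteq\liminf_nE_n$.

We check that on $E_n$ there is a $\lambda$-link from $v_{n+1}+\eta$ to a vector within $\lambda/4$ of $v_n+\eta$. In case (a), Lemma \ref{exact}(b) gives $q\ge\eta/(16L)$, and Lemma \ref{exact}(a) applies because $3\eta^2/(16L)\ge\lambda$. In case (b), use Lemma \ref{solo} and \eqref{run}. In case (c), use them again, noting that $|\E_{\tau_n}v_{n+1}-y_0|\le\lambda/8\le\beta$.

By robustness, $x$ is a $\lambda/2$-link from $v_{n+1}+\eta$ to $v_n+\eta$ on $E_n$. Lemma \ref{paste} shows that $A'$ is $2\eps$-solvable.
\end{proof}

\section{Dynkin games where the payoffs are deterministic}
In this section $\Omega$ is a single point. The tables may appear in any order, and the blocks may have unbounded length.

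\begin{proposition}\label{det}
Consider a deterministic regular game satisfying \eqref{H}. If $J=I$ or $|J|\le3$, then $\Omega$ is $2\eps$-solvable.
\end{proposition}

Suppose that $\Omega$ is not $2\eps$-solvable. Section 5.1 derives from this a function that increases along the links of Section 3. Sections 5.2 and 5.3 reach a contradiction in the two cases.

\subsection{A Lyapunov function}
For rational $v,w,\lambda$, color a pair $m<n$ according to whether the block $[t_m,t_n)$ carries a $\lambda$-link from $v$ to $w$. By Ramsey's theorem and a diagonal argument, we can pass to a subsequence of the dates such that, for each rational triple, the color of $[t_n,t_{n+1})$ is eventually constant. We call this interval block $n$.

For $v,w\in\R^N$, write $v\to w$ if, for some $\lambda>0$, infinitely many of these blocks carry a $\lambda$-link from $v$ to $w$. By robustness, $\to$ is an open subset of $\R^N\times\R^N$. Moving to a nearby rational triple and back shows that, if $v\to w$, then for some $\lambda'>0$ \emph{all} late blocks carry a $\lambda'$-link from $v$ to $w$.

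A cycle $w_0\to w_1\to\dots\to w_p=w_0$ with $p\ge1$ would thus satisfy the assumptions of Lemma \ref{paste} from some block on, with $v_n=w_{-n\bmod p}$. So $\to$ has no cycles.

\begin{lemma}\label{lyap}
There is a continuous $\varphi:\R^N\to\R$ such that $\varphi(w)>\varphi(v)$ whenever $v+e\to w+e$ for all $e\in H$.
\end{lemma}
\begin{proof}
The transitive closure $\prec$ of $\to$ is an open strict partial order. Let $\mu$ be the standard Gaussian measure on $\R^N$, and put
$$\varphi(v):=\int_H\mu\{z:z\prec v+e\}\,de.$$
This is the convolution of a bounded Borel function with an integrable function, so it is continuous. For $v,w$ as in the statement, transitivity gives
$$\varphi(w)-\varphi(v)=\int_H\mu\{z:z\prec w+e,\ z\not\prec v+e\}\,de.$$
By openness there is a ball $O\subset H$ with $v+e'\to w+e$ for all $e,e'\in O$. The set of $(e,e')\in O^2$ with $v+e'\prec v+e$ is disjoint from its image under $(e,e')\mapsto(e',e)$. So its complement in $O^2$ has positive measure. Taking $z=v+e'$ shows that the integral is positive.
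\end{proof}

Let $\Gamma$ be the set of limits $(v,w,q)$ of sequences $(v_k,\hat u(x_k,v_k),q(x_k))$, where $x_k$ is exact for $v_k\in Q$ in block $n_k$ and $n_k\to\infty$. It is a compact subset of $Q\times Q\times[0,1]$. Every $v\in Q$ is the first component of some point of $\Gamma$. We record two properties of $\varphi$.

\begin{itemize}
\item[(P1)] Let $(v,w,q)\in\Gamma$. If $q=0$, then $w=v\in W$. If $q>0$, then $\varphi(w)>\varphi(v)$.
\item[(P2)] Let $j\in J$, $r\in B_j$ and $v\in Q\cap W$ with $v^j<s^j+5\eta$. Then $\varphi$ strictly increases along the segment from $v$ to $\hat r$, as long as the segment stays in $\{y:y\ge s-\eta/2\}$. This part of the segment contains points outside $W$.
\end{itemize}
Property (P1) follows from Lemma \ref{exact}(a),(b), robustness and Lemma \ref{lyap}. For (P2), apply Lemmas \ref{solo} and \ref{lyap} to nearby points of the segment, and use \eqref{eta1}.

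The profiles on a given block form a cube $\mathbb X$. Let $D^i_t(x,v)$ be $i$'s payoff from stopping at $t$ minus her payoff from waiting at $t$ and then following $x$. Define $\Psi_v:\mathbb X\to\mathbb X$ by
$$\Psi_v(x)^i_t:=0\vee\big(x^i_t+D^i_t(x,v)\big)\wedge1.$$
This map, $\hat u$ and $q$ are continuous in $(x,v)$. By backward induction, the fixed points of $\Psi_v$ are the profiles that are exact for $v$.

\subsection{The case $J=I$}
We adapt to blocks the component argument of Otte, in the two-level form presented in \cite[Appendix A]{Cardozo}.

We use the fixed point index \cite{GD}. It assigns an integer to a continuous self-map of $\mathbb X$ and a relatively open set in which the fixed points form a compact set. It is additive, it is $0$ if there are no fixed points, and it is $1$ for a fixed point near which the map is constant. It is also homotopy invariant: for a continuous family of maps and an open subset of $[0,1]\times\mathbb X$ in which the fixed points form a compact set, all sections have the same index.

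Fix $r_j\in B_j$ for each $j$, and write $W_\delta:=\{v\in Q:v\ge s+\delta\}$. A component $C$ of $\{v\in Q:\varphi(v)>a\}$ is relatively open and path connected. The function $\varphi$ attains its maximum over $C$, and we call a maximizer a \emph{peak} of $C$. By (P2) and $J=I$, a peak that lies in $W$ lies in $W_{5\eta}$.

Let $\mathcal A$ be the set of levels $a$ at which some component has a peak in $W$ but is not contained in $W$. By (P1), the maximizers of $\varphi$ on $Q$ lie in $W$. So $\mathcal A$ contains every $a<\min_Q\varphi$. It is also bounded above.

Put $q_0:=\eta/(4L)$. By (P1), (P2) and compactness, there is $\kappa>0$ such that
\begin{align}
\varphi(w)&\ge\varphi(v)+\kappa&&\text{if }(v,w,q)\in\Gamma\text{ and }q\ge q_0,\label{k1}\\
\varphi(p+\theta_0(\hat r_j-p))&\ge\varphi(p)+\kappa&&\text{if }p\in W_{2\eta}\text{ and }p^j=s^j+2\eta.\label{k2}
\end{align}
Choose $a\in\mathcal A$ with $a':=a+\kappa\notin\mathcal A$. Let $C\not\subseteq W$ be a component at level $a$ with a peak $c\in W_{5\eta}$.

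Follow a path in $C$ from $c$ to a point outside $W$. Stop at the first point $p$ at which $p^j=s^j+2\eta$ for some $j$. Then go straight to $p':=p+\theta_0(\hat r_j-p)$. By (P2), this gives a path $\gamma_1\subset C\cap W_\eta$ from $c$ to $p'$. By \eqref{k2}, $\varphi(p')>a'$.

Let $C'\subseteq C$ be the component of $p'$ at level $a'$. By (P2), $C'\not\subseteq W$. Since $a'\notin\mathcal A$, a peak $c'$ of $C'$ lies outside $W$. Note that $\varphi(c')\le\varphi(c)$. Let $\gamma_2\subset C'$ be a path from $p'$ to $c'$.

For $n$ large, every profile $x$ that is exact for $v$ in block $n$ has the following properties.
\begin{itemize}
\item[(1)] If $v\in\gamma_1$ and $x\ne0$, then $q\ge q_0$ and $\varphi(\hat u)>a'$.
\item[(2)] If $v\in\gamma_2$, then $\varphi(\hat u)>a'$.
\item[(3)] If $v=c$ and $x\ne0$, or if $v=c'$, then $\varphi(\hat u)>\varphi(c')$, so that $\hat u\notin C'$.
\end{itemize}
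The bound on $q$ is Lemma \ref{exact}(c). If one of the other claims failed for infinitely many $n$, a limit point in $\Gamma$ would contradict \eqref{k1} or (P1).

Fix such an $n$. Consider the relatively open subsets of $\mathbb X\times Q$
$$O_2:=\{(x,v):\hat u(x,v)\in C'\},\qquad O_1:=O_2\cap\{q(x)>q_0/2\}.$$
A point of the closure of $C'$ at which $\varphi>a'$ belongs to $C'$. So by (1) and (2), for $l=1,2$, the pairs $(x,v)\in O_l$ with $v\in\gamma_l$ and $\Psi_v(x)=x$ form a compact set. The index of $\Psi_v$ on the section of $O_l$ is therefore constant along $\gamma_l$. By (3), both constants are $0$.

Now take $v=p'$, which lies on both paths. We have $\hat u(0,p')=p'\in C'$. By (1), the fixed points in the section of $O_2$ are those in the section of $O_1$ together with $x=0$. Since $p'\ge s+\eta$, we have $D^i_t(0,p')\le-\eta$ for all $i$ and $t$. So $\Psi_{p'}$ vanishes near $0$, and this fixed point has index $1$. Additivity gives $0=0+1$, a contradiction.

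\subsection{The case $|J|\le3$}
We first use a vanishing discount to show that $B$ meets $W$. We then obtain a cycle of three players, of the kind found in \cite{FTV}.

\textbf{Step 1}: $B\cap W\ne\emptyset$. Define $d\in Q$ by $d^j=s^j-1$ for $j\in J$ and $d^k=s^k+1$ for $k\notin J$. Let $0<\delta<\eta/(3L)$. In each block, Brouwer's theorem gives $(x,v)\in\mathbb X\times Q$ with
\begin{equation}\label{disc}
x=\Psi_v(x),\qquad v=(1-\delta)\hat u(x,v)+\delta d.
\end{equation}
In particular $|v-\hat u|\le2L\delta$.

If $q\ge3L\delta/\eta$, then Lemma \ref{exact}(a) and robustness make $x$ a $4L\delta$-link from $v+\eta$ to itself. If this happened in infinitely many blocks, a limit point of these vectors would be a cycle of length one for $\to$. So for each $\delta$, some block has a solution of \eqref{disc} with $q<3L\delta/\eta$.

For this solution, let $p_{g,S}$ be the probability that play ends in the block through a stop by $S$ at a date with table $g$. Then \eqref{disc} reads
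$$\big(\delta+(1-\delta)q\big)v=\delta d+(1-\delta)\sum_{g,S}p_{g,S}\,(g(S)+5\eta).$$
By independence, the sets with $|S|\ge2$ have total probability at most $N^2q^2=O(\delta^2)$. Divide by $\delta+(1-\delta)q$ and let $\delta\to0$ along a subsequence. We obtain a convex combination
$$v=z_0d+\sum_{g,i}z_{g,i}\,(g(\{i\})+5\eta).$$
By Lemma \ref{exact}(b),(c), we have $v\in W$, and $z_{g,i}>0$ implies $v^i=g^i(\{i\})=s^i$.

Let $k\notin J$. By \eqref{out}, every vector with positive weight in this combination has $k$th coordinate above $s^k$. So $v^k>s^k$, and $z_{g,k}=0$ for all $g$. Since $d\notin W$, we have $z_0<1$. Thus $(v-z_0d)/(1-z_0)$ lies in $B+5\eta$. It also lies in $W$: use $d^j<s^j\le v^j$ for $j\in J$, and \eqref{out} for the other coordinates. Now \eqref{eta2} gives $B\cap W\ne\emptyset$.

\textbf{Step 2}: The signs (compare \cite[Section 4.3]{Cardozo}). Take a convex combination $\sum_{j\in K}z_jr_j\in W$ with $K\subseteq J$, $z_j>0$ and $r_j\in B_j$. Put $M_{ij}:=r^i_j-s^i$ for $i\in J$ and $j\in K$. Then $M_{jj}=0$ and $Mz\ge0$. By \eqref{out} and \eqref{H}, every column of $M$ has a negative entry.

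Each row has at most two off-diagonal entries. A row with a negative entry also has a positive one. So at least $|K|$ rows have two off-diagonal entries, which is impossible if $|K|\le2$. Hence $K=J$ has three elements, and each row and each column has exactly one negative entry. We can label $J$ by the integers modulo $3$ so that
$$M_{j-1,j}<0<M_{j+1,j}\qquad(j\in J).$$

Multiplying the three inequalities $M_{i,i-1}z_{i-1}\ge|M_{i,i+1}|z_{i+1}$ gives
$$\prod_jM_{j+1,j}\ge\prod_j|M_{j-1,j}|.$$
Suppose that $z'\ge0$ and all coordinates of $Mz'$ are negative. Then all $z'_j$ are positive, and the same multiplication gives the opposite strict inequality. So there is no such $z'$. In particular, no point $y$ of the triangle $\Theta:=\conv\{\hat r_j:j\in J\}$ has $y^j=s^j$ for all $j\in J$.

\textbf{Step 3}: The contradiction. Let
$$\Sigma:=\{y\in\Theta\cap W:\ y^j=s^j\text{ for some }j\in J\}.$$
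The triangle $\Theta$ meets $W$, and its vertices lie outside $W$ by \eqref{eta1}. On $\Theta$ we have $y^k>s^k$ for $k\notin J$. So the compact set $\Sigma$ is nonempty. Let $y$ maximize $\varphi$ on $\Sigma$.

By Step 2 there is $j\in J$ with $y^j=s^j$ and $y^{j-1}>s^{j-1}$. Move from $y$ towards $\hat r_j$. The only constraint of $W$ that $\hat r_j$ violates is the one with index $j-1$. So after a positive distance inside $W$ we reach another point of $\Sigma$. By (P2), $\varphi$ is larger there, a contradiction. This proves Proposition \ref{det}.\qed

\section{Proof of Theorem \ref{dyn}}
Replace $R_t(S)$ by $R_t(S)-\E_t\xi$ and $\xi$ by $0$. This changes no regret and preserves (iii$'$). Next, round all entries of $R$ up to a fine grid. This changes regrets by at most twice the mesh and again preserves (iii$'$). So we may assume that $\xi=0$ and that $R$ takes values in a finite set $\cG_0$.

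Let $\eps>0$ be arbitrary. By Lemma \ref{glue}, it suffices to show that every event $A$ of positive probability contains an $\eps$-solvable event of positive probability.

\textbf{Case 1}: Some subset of $A$ of positive probability admits lotteries. Shrink it so that the set of tables occurring infinitely often is constant on it. By Lemma \ref{reg} we may assume that the game is regular. Now apply Lemma \ref{easy}, or Proposition \ref{lot} with $\eta$ small. Under (ii), $\Omega$ admits lotteries, so this case always applies.

\textbf{Case 2}: No such subset exists, and (i) or (iii$'$) holds. Identify $\cG_0^{\N}$ with a compact subset of $\R$, and let $Z:=(R_t)_{t\in\N}$. Let $\mu_t$ be a regular conditional law of $Z$ given $\cF_t$, with distribution function $F_t$. Put
$$A_0:=\{\mu_t(\{Z\})=0\text{ for all }t\}.$$
The probability $\PP_t(F_t(Z)\le\alpha)$ differs from $\alpha$ by at most the total mass of the atoms of $\mu_t$. This mass equals $\PP_t(\mu_t(\{Z\})>0)\le\PP_t(A_0^c)$. So $A_0$ admits lotteries, and therefore $\PP(A\cap A_0)=0$.

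Every atom of $\mu_t$ is a quantile of $\mu_t$ at some rational level in $(0,1)$. Hence there are a date $m$ and an $\cF_m$-measurable $\cG_0^\N$-valued random variable $Y$ such that $A':=A\cap\{Z=Y\}$ has positive probability.

Consider a sequence $z\in\cG_0^\N$ whose deterministic game satisfies (i) or (iii$'$). By Lemma \ref{reg}, it agrees at all large dates with a regular game. Under (i), this regular game has $J=I$ or $|J|\le3$. Under (iii$'$) it has $s\ge0$, so $J=I$. By Lemma \ref{easy}, or Proposition \ref{det} with $\eta$ small, the game $z$ has a profile $x$ with $\limsup_t\Delta_t(x)\le\eps$.

The set of such pairs $(z,x)$ is Borel, because a best-reply value in a deterministic game is a supremum over countably many stopping dates. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. So there is a Borel map $z\mapsto x(z)$ that gives such a profile for $z=Y(\omega)$, for almost every $\omega\in A'$.

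Play $x(Y)$ from date $m$ on. In the game whose tables from date $m$ on are those of $Y$, the prescribed payoffs are $\cF_m$-measurable. For each $\omega$, an adapted deviation is a deviation in the deterministic game $Y(\omega)$. So $\limsup_t\Delta_t\le\eps$ on $A'$ in this game. On $A'$ it agrees with $R$ from date $m$ on. Hence $A'$ is $\eps$-solvable.\qed

\section{Comparison with the results in \cite{Zhou,SST,Cardozo}}
Theorem \ref{main} extends \cite[Theorem 2.5]{Zhou} to an infinite horizon and to integrable payoffs, with the unavoidable error $\eps$. It allows four players, or any number under (ii) or (iii). The passage to a Dynkin game in Section 2 is the idea of \cite{Zhou}, applied inductively.

Theorems 2.11 and 2.12 of \cite{SST} give $\eps$-Nash equilibria of Dynkin games with a conditionally atomless filtration or with three players. Parts (ii) and (i) of Theorem \ref{main} contain both and strengthen them to $\eps$-perfect equilibria. The idea of drawing public lotteries from the filtration is due to \cite{SST}, where it implements the sunspot construction of \cite{SoSo}. Section 4 uses the lotteries differently and needs no linear complementarity problem. The theorem of \cite{Yin} has no restriction on the number of players, but it constrains only the initial history.

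For quitting games, parts (i) and (iii$'$) of Theorem \ref{dyn} are contained in \cite[Theorem 1]{Cardozo}, where the second is also credited to Moustakas. The five-player counterexample is Cardozo's, and the component argument behind Section 5.2 is Otte's. We cite the work of Otte and Moustakas as it is reported in \cite{Cardozo}. The existence proof there repeats a finite list of one-stage profiles, which uses that the payoffs are the same at every date. Our payoffs may depend arbitrarily on time and chance. This is handled by the strict inequalities in the definition of a link, by the function of Lemma \ref{lyap}, which serves all late blocks at once, and by the constructions in Sections 4 and 6.

For a general filtration, we have not determined whether the exceptional event in Theorem \ref{main} can be taken to be a null set.

\end{document}
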